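# How Far Interference Can Move the Dynamical Transition of LDPC-Coded MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close the choice of interference can bring joint belief propagation to Shannon's limit when all users draw their codes from one fixed regular LDPC ensemble of rate $R$ and column weight $C\ge2$. Decoding is analysed by density evolution for random cosets. Over all memoryless channels with binary inputs and any number of users, we obtain a variational formula for the infimum $R_d$ of the mutual information per user at which decoding succeeds. For $C\ge3$ we prove $R_d>R$, so no interference matrix closes the gap to Shannon's limit. For $C=2$ we construct deterministic Gaussian channels of growing load on which decoding succeeds while the ratio of sum rate to capacity tends to one. For the rate-$1/4$ code studied by Alamino and Saad, every channel must supply more than $0.29$ bits per user, and suitable Gaussian channels need less than $0.332$. The exact optimum among Gaussian channels remains open for $C\ge3$.

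## 1. Introduction

Statistical mechanics associates two noise thresholds with a sparse error-correcting code. Optimal decoding fails at the thermodynamical transition, and belief propagation (BP) fails at the dynamical one [1, 2]. Between them, the replica symmetric solution reached by BP has negative entropy.

Alamino and Saad [3] studied these transitions in multiple-input multiple-output (MIMO) Gaussian channels. They kept a regular low-density parity-check (LDPC) code fixed and varied a deterministic interference matrix. They reported that the gaps to Shannon's limit narrow with stronger symmetric interference, and with more transmitters sharing one receiver. This raises the question of how much of the gap the best interference matrix can remove.

For one user, codes of bounded degree stay away from capacity [4], and BP has further limitations [5]. The known remedies change the code, by spatial coupling [6] or by irregular degrees (Mergen's theorem; see [7]). These single-user bounds do not settle our question, because under joint decoding the channel seen by each user improves as decoding proceeds. Area theorems describe such feedback when the exchanged messages are erasures [8] or are modelled as Gaussian [9]. The generalised area theorem [10] and its two-user form [11] bound the threshold of optimal decoding. We know of no earlier converse for joint BP that improves on Shannon's bound uniformly over all channels and numbers of users.

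More is known about constructions. Spatially coupled spreading was analysed by Takeuchi, Tanaka and Kawabata [12] and by Truhachev and Schlegel [13], and was combined with LDPC decoding in [14]. Liang, Liang, Ma and Ping [15] related the rate of such systems to the area under the mean square error curve of the code, assuming state evolution and an optimal component decoder. Our Gaussian construction takes its coupled sparse graph from [12, 13] and the area principle from [9, 15].

In the current study we prove a converse for all memoryless channels and show that its constant is exact. We then bound that constant on both sides through the replica symmetric entropy. It follows that Shannon's limit can be approached, in the ratio of sum rate to capacity, precisely when the column weight is two.

Section 2 defines the model and section 3 gives the general converse. Section 4 estimates its constant, which depends only on the code of a single transmitter. Sections 5 and 6 construct Gaussian channels with many receivers and with one receiver, and section 7 concludes. The longer proofs are in the appendix.

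## 2. The Model

There are $L$ transmitters. Each draws its own parity-check matrix from the regular ensemble with $K$ ones per row and $C$ ones per column, where $K>C\ge2$. The design rate is $R=1-C/K$. Each uses an independent uniformly random coset, known to the decoder.

At each time step the spins $\mathbf t\in\{\pm1\}^L$ enter a memoryless channel with output $Y$. We write $\mathcal I=I(\mathbf t;Y)$ for uniform $\mathbf t$, and measure information in bits. The MIMO Gaussian channel is
$$Y=S\mathbf t+\boldsymbol\nu,\qquad \boldsymbol\nu\sim\mathcal N(0,\sigma^2I_O),$$
with a fixed $O\times L$ matrix $S$ and load $\alpha=L/O$. It satisfies [16]
$$\mathcal I\le\mathcal C:=\tfrac12\log_2\det\left(I_O+SS^T/\sigma^2\right).\tag{1}$$
Shannon's limit is $\mathcal C=LR$.

The decoder runs BP on the joint factor graph, with exact marginalisation at the channel nodes. The block length tends to infinity before the number of iterations does, so performance is given by density evolution [2]. We call a channel *decodable* if every user's bit error probability tends to zero in this limit.

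We average over the transmitted spins, whereas the saddle point equations of [3] centre the received signal on $S(1,\dots,1)^T$. The two agree for one transmitter but differ under interference. For example, with the gains $1/\sqrt2$ used in those equations, the two-user threshold $\sigma^2=1.32$ of [3] has $\mathcal C\approx0.41<2R=0.5$. We therefore use only the single-transmitter threshold of [3] as a numerical benchmark.

## 3. Cavity Analysis

The *density* of an observation $Z$ of a uniform spin $t$ is the law of $|\mathbb E[t|Z]|$ on $[0,1]$. Every density has a symmetric representative, namely a binary symmetric channel with a random, revealed crossover probability. Let $\mathbf 0$ and $\mathbf 1$ be the useless and the perfect density.

Write $a\preceq b$ if $\int f\,da\le\int f\,db$ for all continuous increasing convex $f$. For symmetric representatives this means that the first observation can be generated from the second. Processing an observation can only lower its density. Two observations that are independent given $t$, at least one of them symmetric, together have a density denoted $a\circledast b$. Finally, $\hat x$ denotes the law of a product of $K-1$ independent samples from $x$.

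We use the following standard facts [2, ch. 4], [6, section II]. Densities form a compact space under weak convergence, the order is closed, and increasing sequences converge. The operations $\circledast$ and $x\mapsto\hat x$ are continuous and monotone. Put
$$m_k(a)=\int u^{2k}\,da(u),\qquad \gamma_k=\frac1{2k(2k-1)\ln2},\qquad \sum_{k\ge1}\gamma_k=1.$$
Then $m_k(\hat x)=m_k(x)^{K-1}$, and the conditional entropy $H$ of the spin obeys
$$H(a\circledast b)=\sum_{k\ge1}\gamma_k\,[1-m_k(a)]\,[1-m_k(b)].\tag{2}$$
The Bhattacharyya parameter $B(a)=\int\sqrt{1-u^2}\,da(u)$ satisfies
$$H(a)\le B(a),\qquad B(a\circledast b)=B(a)B(b),\qquad B(\hat x)\le(K-1)B(x).\tag{3}$$

When a code receives channel messages of density $c$, its BP update is $T_cx=c\circledast\hat x^{\circledast(C-1)}$. The iterates from $\mathbf 0$ increase to the least fixed point $X(c)$. The code then returns to the channel the density
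$$\mathcal A(c)=\widehat{X(c)}^{\,\circledast C}.$$
This response has three properties.

- **(P1)** $\mathcal A$ is monotone, and $\mathcal A(\mathbf 0)=\mathbf 0$.
- **(P2)** If $c_n\to c$, every limit point of $\mathcal A(c_n)$ is $\succeq\mathcal A(c)$. Indeed, limit points of $X(c_n)$ are fixed points of $T_c$.
- **(P3)** If $B(c)<1/(K-1)$, then $X(c)=\mathcal A(c)=\mathbf 1$. Indeed, (3) gives $B(x)\le(K-1)B(c)B(x)$ at a fixed point.

Given densities $\mathbf a=(a_1,\dots,a_L)$, let $A_i$ be a symmetric observation of $t_i$ with density $a_i$. These observations are independent of each other and of $Y$ given $\mathbf t$. Let $D_i(\mathbf a)$ be the density of $(Y,(A_j)_{j\ne i})$ as an observation of $t_i$. The map $D_i$ is monotone. It is also continuous, because it averages over the revealed crossover probabilities, and a density is uniformly continuous in the joint law of spin and observation under total variation.

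Joint density evolution is
$$c_i^0=a_i^0=\mathbf 0,\qquad c_i^{n+1}=D_i(\mathbf a^n),\qquad a_i^{n+1}=\mathcal A(c_i^{n+1}).\tag{4}$$
The iterates increase to the least solution of $c_i=D_i(\mathbf a)$, $a_i=\mathcal A(c_i)$. By monotonicity, any schedule that updates every message infinitely often has the same limit. The channel is decodable exactly when this solution has $a_i=\mathbf 1$ for all $i$.

Define the cost of improving a user's channel from $c$ to $c'\succeq c$ as
$$w(c,c')=H(c\circledast\mathcal A(c))-H(c'\circledast\mathcal A(c))\ge0.$$
This is the information the improvement supplies beyond what BP has already deduced. A *chain* is a finite sequence $\mathbf 0=c_0\preceq c_1\preceq\dots\preceq c_n=\mathbf 1$. The *dynamical rate* of the ensemble is
$$R_d=\inf_{\text{chains}}\ \sum_{l=0}^{n-1}w(c_l,c_{l+1}).\tag{5}$$

**Theorem 1.** *On any memoryless channel with $L$ binary inputs, the limiting bit error probability $p$ of joint BP, averaged over users, satisfies*
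$$h_2(p)\ge R_d-\mathcal I/L,\tag{6}$$
*where $h_2$ is the binary entropy. Moreover, the infimum of $\mathcal I/L$ over all $L$ and all decodable memoryless channels equals $R_d$.*

*Proof of (6).* Let $\mathbf A^n$ have densities $\mathbf a^n$, with each $A_i^n$ generated from $A_i^{n+1}$. Put $F^n=H(\mathbf t|Y,\mathbf A^n)$, so that $F^0=L-\mathcal I$.

Given $(\mathbf t,Y,\mathbf A^n)$, the $A_i^{n+1}$ are independent, and the law of each depends only on $(t_i,A_i^n)$. Hence
$$F^n-F^{n+1}=I(\mathbf t;\mathbf A^{n+1}|Y,\mathbf A^n)\le\sum_iI(t_i;A_i^{n+1}|Y,\mathbf A^n).$$
With $H_i^n=H(c_i^n\circledast a_i^n)$, the $i$th term equals
$$H(c_i^{n+1}\circledast a_i^n)-H_i^{n+1}=H_i^n-H_i^{n+1}-w(c_i^n,c_i^{n+1}).$$
Sum over $n<N$, using $H_i^0=1$ and $H_i^N=w(c_i^N,\mathbf 1)$. This gives
$$\mathcal I+F^N\ge\sum_i\Big[\sum_{n<N}w(c_i^n,c_i^{n+1})+w(c_i^N,\mathbf 1)\Big]\ge LR_d.$$
Finally, $F^N\le\sum_iH(c_i^{N+1}\circledast a_i^N)$. By Fano's inequality and concavity of $h_2$, the limit of this bound is at most $Lh_2(p)$. ∎

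Thus decodability requires $\mathcal I\ge LR_d$. Channels approaching this bound are built in A.1, by applying the binning of Slepian and Wolf and of Wyner and Ziv [17] across users.

## 4. Single Transmitter

To estimate (5) we use the replica symmetric entropy of a single code. At a fixed point $x$ it equals
$$\Sigma(x)=\sum_k\gamma_k\,\phi(m_k(x)),\qquad \phi(u)=R-u+(C-1)u^{K-1}-\Big(C-1-\frac CK\Big)u^K.$$
Here $\phi$ is the trial entropy of the erasure channel [18]. We have $\phi(0)=R$, $\phi(1)=0$ and
$$\phi'(u)=(1-u)u^{K-2}\Big[(C-1)(K-1)-\sum_{j=0}^{K-2}u^{-j}\Big].$$
For $C=2$, $\phi$ decreases on all of $[0,1]$. For $C\ge3$, it decreases to a negative minimum and then increases. In both cases its total rise is $\Delta:=-\min_{[0,1]}\phi$.

Let $g_s$ be the density of $\sqrt s\,t+\mathcal N(0,1)$, and let $\mathcal E(c)=1-m_1(c\circledast\mathcal A(c))$ be the mean square error left by BP. Define
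$$R_G=\frac1{2\ln2}\int_0^\infty\mathcal E(g_s)\,ds.$$
Since $B(g_s)=e^{-s/2}$, the integrand vanishes for $s\ge s_*:=2\ln K$.

**Theorem 2.** *For $K>C\ge2$,*
$$R\le R_d\le R_G\le R+\Delta.\tag{7}$$
*If $C=2$, all four quantities are equal. If $C\ge3$, then $R_d>R$. For every $u\in[0,1]$,*
$$R_d\ge R-\sum_k\gamma_k\max\{\phi(u),\phi(u^k)\}.\tag{8}$$
*For $(K,C)=(4,3)$, the code used in [3], $0.29<R_d\le R_G<0.332$.*

The proof is in A.2. It also gives a meaning to the negative entropy plotted in [3]. Suppose $X(g_s)$ is continuous except for one jump to $\mathbf 1$ at $s_d$. Then
$$R_G=R-\lim_{s\uparrow s_d}\Sigma(X(g_s)).\tag{9}$$
In that case the depth of the entropy at the dynamical transition is the excess rate in the Gaussian constructions below.

The converse can also be stated in terms of noise. For a fixed $S\ne0$, let $\sigma_{\rm Sh}^2$ solve $\mathcal C=LR$. Dividing the noise variance by $\lambda\ge1$ multiplies $\mathcal C$ by at most $\lambda$, and adds at most $\frac O2\log_2\lambda$ to it. Every decodable noise level therefore satisfies
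$$\sigma_{\rm Sh}^2/\sigma^2\ge\max\left\{R_d/R,\ 2^{2\alpha(R_d-R)}\right\}.$$
For the code of [3], the gap is at least $\max\{0.64,\,0.24\alpha\}$ dB for every interference matrix. At Shannon's limit itself, (6) gives $p>0.004$.

## 5. Asymmetric Interference

The asymmetric channel of [3] has one receiver that hears fewer users than the other. We extend this to a sequence of layers, in which the first receivers hear few users and decoding spreads from them.

Fix integers $q,\omega\ge2$ and put $P=q\omega$. The base graph has user layers $1,\dots,P$, each with $q$ users, and receiver layers $1,\dots,P+\omega-1$, each with one receiver. The receiver in layer $k$ hears all users in the layers $j$ with $0\le k-j<\omega$.

Take a finite cover of this graph with large girth. Such covers exist because free groups are residually finite. Let $S$ be its receiver–user adjacency matrix, and set $\sigma^2=q$. The entries of $S$ are $0$ or $1$, every column has weight $\omega$, and the load lies between $q^2/(q+1)$ and $q$.

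**Theorem 3.** *For every $\varepsilon>0$, the integers $q,\omega$ and the cover can be chosen so that this Gaussian channel is decodable and $\mathcal C\le L(R_G+\varepsilon)$.*

The proof is in A.3. Combining it with (1) and Theorems 1 and 2 gives the following dichotomy.

**Corollary.** *For fixed $K>C\ge2$, the supremum of $LR/\mathcal C$ over all decodable MIMO Gaussian channels equals one if and only if $C=2$. The same holds for $LR/\mathcal I$.*

Table 1 compares these results with a single transmitter. For $(4,3)$, that column uses the numerical threshold $\sigma^2=1.59$ of [3]. For $(4,2)$, it uses the threshold $B(g_s)=1/3$, which follows from (P3) and the stability condition [2].

**Table 1.** Capacity per user needed for BP decoding.

| $(K,C)$ | Shannon's limit | One transmitter | Infimum over all $S$ |
|---|---|---|---|
| $(4,2)$ | 0.5 | 0.838 | exactly 0.5 |
| $(4,3)$ | 0.25 | 0.352 | between 0.290 and 0.332 |

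For the code of [3], interference can thus raise the ratio of rate to capacity from about 71% to more than 75%, but never to 87%.

## 6. Multiple Access Channel

Now let $O=1$. The limit of many users with deterministic gains was set aside in [3], because at fixed noise the capacity grows only logarithmically. The relevant question in this limit is how fast the noise must decrease.

Let $\sigma_d^2(L)$ be the supremum of the noise variances at which some gain vector with $\sum_iS_i^2=1$ is decodable. Shannon's limit for this power is $(2^{2RL}-1)^{-1}$.

**Theorem 4.** *For fixed $K>C\ge2$, as $L\to\infty$,*
$$2^{-2R_GL-o(L)}\le\sigma_d^2(L)\le\left(2^{2R_dL}-1\right)^{-1}.$$

The upper bound follows from Theorem 1 and holds for every $L$. The lower bound is proved in A.4 by compressing the outputs of the layered channel into one real number.

For $C=2$, the best threshold is therefore $2^{-2RL+o(L)}$, which has Shannon's exponent. For $C\ge3$, it is exponentially smaller than Shannon's limit, however the gains are chosen. For the code of [3] and large $L$, the smallest possible gap lies between $0.24L$ and $0.50L$ dB.

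## 7. Conclusions

Under joint BP, a regular LDPC code requires $R_d$ bits of mutual information per user, and suitably designed memoryless channels approach this amount. For column weight two, $R_d=R$, and Gaussian interference removes the relative loss that a single transmitter suffers. For larger column weights a positive loss remains on every channel.

The constructions are existence results. They need very many users and a high signal-to-noise ratio, and exact marginalisation at a channel node can cost time exponential in $L$. The results concern bit errors under BP, and make no claim about the thermodynamical transition.

For $C\ge3$ we have placed the optimum over Gaussian channels only in the interval $[R_d,R_G]$. Whether linear interference can attain $R_d$ is open.

## References

1. Franz S, Leone M, Montanari A and Ricci-Tersenghi F 2002 Dynamic phase transition for decoding algorithms *Phys. Rev. E* **66** 046120
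2. Richardson T and Urbanke R 2008 *Modern Coding Theory* (Cambridge University Press)
3. Alamino R C and Saad D 2007 Statistical mechanics analysis of LDPC coding in MIMO Gaussian channels, arXiv:0705.1644
4. Sason I and Urbanke R 2003 Parity-check density versus performance of binary linear block codes over memoryless symmetric channels *IEEE Trans. Inf. Theory* **49** 1611
5. Burshtein D and Miller G 2002 Bounds on the performance of belief propagation decoding *IEEE Trans. Inf. Theory* **48** 112
6. Kumar S, Young A J, Macris N and Pfister H D 2013 Threshold saturation for spatially-coupled LDPC and LDGM codes on BMS channels, arXiv:1309.7543
7. Kudekar S and Urbanke R 2026 Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation, arXiv:2612.39978
8. Ashikhmin A, Kramer G and ten Brink S 2004 Extrinsic information transfer functions: model and erasure channel properties *IEEE Trans. Inf. Theory* **50** 2657
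9. Bhattad K and Narayanan K R 2007 An MSE-based transfer chart for analyzing iterative decoding schemes using a Gaussian approximation *IEEE Trans. Inf. Theory* **53** 22
10. Méasson C, Montanari A, Richardson T and Urbanke R 2005 The generalized area theorem and some of its consequences, arXiv:cs/0511039
11. Yedla A, Nguyen P S, Pfister H D and Narayanan K R 2011 Universal codes for the Gaussian MAC via spatial coupling, arXiv:1110.0252
12. Takeuchi K, Tanaka T and Kawabata T 2012 Performance improvement of iterative multiuser detection for large sparsely-spread CDMA systems by spatial coupling, arXiv:1206.5919
13. Truhachev D and Schlegel C 2012 Coupling data transmission for multiple-access communications, arXiv:1209.5785
14. Liu X, Hsieh K and Venkataramanan R 2024 Coded many-user multiple access via approximate message passing, arXiv:2402.05625
15. Liang S, Liang C, Ma J and Ping L 2020 Compressed coding, AMP based decoding and analog spatial coupling, arXiv:2002.04808
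16. Cover T M and Thomas J A 2006 *Elements of Information Theory* 2nd edn (Wiley)
17. Slepian D and Wolf J K 1973 *IEEE Trans. Inf. Theory* **19** 471; Wyner A D and Ziv J 1976 *IEEE Trans. Inf. Theory* **22** 1
18. Méasson C, Montanari A and Urbanke R 2005 Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding, arXiv:cs/0506083
19. Guo D, Shamai S and Verdú S 2005 Mutual information and minimum mean-square error in Gaussian channels *IEEE Trans. Inf. Theory* **51** 1261

## Appendix A. Proofs

Two of the constructions use the following standard semicontinuity property.

**Lemma 1.** *Let $Z_n$ and $Z$ be real or finite-valued, with $(t,Z_n)\to(t,Z)$ in law. If $c_n$ dominates the density of $Z_n$ and $c_n\to c$, then $c$ dominates the density of $Z$.*

*Proof.* Put $U_n=\mathbb E[t|Z_n]$ and take a subsequence with $(t,Z_n,U_n)\to(t,Z,U)$ in law. Then $c$ dominates the law of $|U|$. For bounded continuous $f$, the identity $\mathbb E[(t-U_n)f(Z_n)]=0$ passes to the limit. Hence $\mathbb E[t|Z]=\mathbb E[U|Z]$, and Jensen's inequality finishes the proof. ∎

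### A.1. Attaining the Dynamical Rate

Fix a chain $c_0,\dots,c_n$ and realise it by a Markov chain $t=Z_n\to Z_{n-1}\to\dots\to Z_0$. Quantise each $Z_l$, and replace $Z_l$ by the list of quantised values with indices at most $l$. As the quantisation is refined, the new densities increase to $c_l$ by martingale convergence. By (P1) and (P2), their responses converge, and so does the cost of the chain.

We may therefore assume that the $Z_l$ are finite-valued, $Z_0$ is constant, $Z_{l+1}$ determines $Z_l$, and $Z_n$ determines $t$. If $A$ is a symmetric observation of density $a$, independent of $Z_n$ given $t$, then
$$H(Z_{l+1}|Z_l,A)=H(Z_{l+1}|Z_l,t)+H(c_l\circledast a)-H(c_{l+1}\circledast a).\tag{A1}$$
By (2), this is continuous and non-increasing in $a$. For $\varepsilon>0$ put
$$\rho_l=H(Z_{l+1}|Z_l,t)+w(c_l,c_{l+1})+\varepsilon.$$

**The channel.** It draws these observations independently for the $L$ users, giving vectors $\mathbf Z_l$. For each $l<n$, it draws a uniformly random function $f_l$ with values in $\{0,1\}^{\lceil L\rho_l\rceil}$. It outputs all the pairs $(f_l,f_l(\mathbf Z_{l+1}))$.

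Suppose the side observations have a common density for which (A1) is at most $\rho_l-\varepsilon/2$. Then $\mathbf Z_{l+1}$ can be recovered from $Y$, $\mathbf Z_l$ and $(A_j)_{j\ne i}$ with probability $1-O(1/L)$, uniformly in that density. To see this, list the vectors whose coordinates other than $i$ have conditional probability at least $2^{-L(\rho_l-\varepsilon/4)}$ given $\mathbf Z_l$ and the side observations.

The true vector is listed with probability $1-O(1/L)$ by Chebyshev's inequality, since the variance of each log-probability is bounded in terms of the alphabet size. The list has $O(2^{L(\rho_l-\varepsilon/4)})$ entries. A false entry therefore has the right hash with probability $O(2^{-L\varepsilon/4})$.

**Decodability.** By symmetry, the limit of (4) is a pair $(c^{(L)},a^{(L)})$ common to all users. Let $(c,a)$ be a limit point as $L\to\infty$.

Suppose $c\succeq c_l$ for some $l<n$. By (P1) and (P2), $a\succeq\mathcal A(c_j)$ for all $j\le l$. Along the subsequence, $\mathbf Z_1,\dots,\mathbf Z_{l+1}$ can therefore be recovered in turn, without $A_i$, with probability tending to one. Lemma 1 gives $c\succeq c_{l+1}$.

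By induction $c=\mathbf 1$. Hence $c^{(L)}\to\mathbf 1$, and (P3) shows that the channel is decodable for large $L$.

**Information.** Write $f=(f_0,\dots,f_{n-1})$. Then $H(Y|f)\le L\sum_l\rho_l+n$. The same recovery works from $Y$ and $\mathbf t$, so Fano's inequality gives
$$H(Y|f,\mathbf t)\ge LH(Z_n|t)-o(L).$$
Since $H(Z_n|t)=\sum_lH(Z_{l+1}|Z_l,t)$, we obtain
$$\mathcal I/L\le\sum_lw(c_l,c_{l+1})+n\varepsilon+o(1).$$
Letting $\varepsilon\to0$ and optimising the chain completes Theorem 1. ∎

### A.2. Single Transmitter

Define
$$\psi(u)=C\int_u^1(1-v)\,d(v^{K-1}),\qquad G(x;c)=H(c\circledast\hat x^{\circledast C})-\sum_k\gamma_k\psi(m_k(x)).$$
The continuous functional $G$ is minus the potential of [6]. Its monotonicity along density evolution is known [6, 7], but we need a two-sided estimate.

Direct integration gives $\phi(u)=(1-u)(1-u^{K-1})-\psi(u)$. Since $c\circledast\hat x^{\circledast C}=T_cx\circledast\hat x$, equation (2) shows that
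$$G(x;c)\le\Sigma(x)\quad\text{whenever }x\preceq T_cx,\tag{A2}$$
with equality at fixed points. Also $G(\mathbf 0;\mathbf 0)=R$ and $G(\mathbf 1;c)=0$.

**Lemma 2.** *Let $x\preceq x'$ and $\delta_k=m_k(x')^{K-1}-m_k(x)^{K-1}$. Then*
$$C\sum_k\gamma_k\delta_k[m_k(T_cx)-m_k(x')]\le G(x';c)-G(x;c)\le C\sum_k\gamma_k\delta_k[m_k(T_cx')-m_k(x)].$$

*Proof.* Replace the $C$ copies of $\hat x$ by $\hat x'$ one at a time. By (2), each replacement lowers the entropy by $\sum_k\gamma_k\delta_k[1-m_k(b)]$ for some $b$ with $T_cx\preceq b\preceq T_cx'$. On the other hand,
$$\psi(m_k(x))-\psi(m_k(x'))=C\delta_k(1-v_k)$$
for some $v_k\in[m_k(x),m_k(x')]$. Subtracting gives both bounds. ∎

**Lower bounds.** Take a chain of total cost $W$, and put $x_l=X(c_l)$. Then
$$w(c_l,c_{l+1})=G(x_l;c_l)-G(x_l;c_{l+1}).\tag{A3}$$
The iterates of $T_{c_{l+1}}$ from $x_l$ increase and stay below the least fixed point $x_{l+1}$, so they converge to it. Join consecutive iterates by line segments.

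A point $x$ between an iterate $z$ and its successor satisfies $z\preceq x\preceq T_{c_{l+1}}z\preceq T_{c_{l+1}}x$. Lemma 2 gives $G(x;c_{l+1})\ge G(z;c_{l+1})$. Concatenating these pieces and using (A3), we obtain a continuous path from $\mathbf 0$ to $\mathbf 1$. Every point $x$ on it has a channel $c$ with
$$x\preceq T_cx,\qquad W\ge R-G(x;c).\tag{A4}$$

Taking $x=\mathbf 1$ gives $R_d\ge R$.

Next take a point with $m_1(x)=u$. Then $u^k\le m_k(x)\le u$, and the shape of $\phi$ gives $\phi(m_k(x))\le\max\{\phi(u),\phi(u^k)\}$. Together with (A2) and (A4), this proves (8).

Strictness for all $C\ge3$ needs a different point. Take one with $B(\hat x)=\theta$, for a small $\theta>0$, and put $e_k=1-m_k(\hat x)$. Since $1-v\ge(1-v^{K-1})/(K-1)$, we have $\psi(m_k(x))\ge Ce_k^2/(2(K-1))$. By (3),
$$G(x;c)\le\theta^C-\frac C{2(K-1)}\sum_k\gamma_ke_k^2.$$
The binomial series gives $\sqrt{1-z}=\sum_{k\ge1}\beta_k(1-z^k)$ with $0<\beta_k=O(k^{-3/2})$. Hence $\theta=\sum_k\beta_ke_k$. Choose $N=O(\theta^{-2})$ with $\sum_{k>N}\beta_k\le\theta/2$. Cauchy–Schwarz gives
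$$\frac{\theta^2}4\le\Big(\sum_{k\le N}\frac{\beta_k^2}{\gamma_k}\Big)\sum_k\gamma_ke_k^2=O\big(\ln(1/\theta)\big)\sum_k\gamma_ke_k^2.$$
Thus $W\ge R+\kappa\theta^2/\ln(1/\theta)-\theta^C$, where $\kappa>0$ depends only on $K$ and $C$. For $C\ge3$ and small $\theta$, this exceeds $R$ by an amount independent of the chain.

**Upper bounds.** Use the chain $c_l=g_{l\tau}$ for $0\le l\le n$, with $\tau=s_*/n$, followed by a final step to $\mathbf 1$ of cost zero. The identity of [19], applied conditionally on a side observation, states that
$$\frac d{ds}H(g_s\circledast a)=-\frac{1-m_1(g_s\circledast a)}{2\ln2}.$$
Consequently $w_l=w(c_l,c_{l+1})$ satisfies
$$\tau\,\mathcal E(c_{l+1})\le(2\ln2)\,w_l\le\tau\,\mathcal E(c_l).$$
Since $\mathcal E(g_s)$ is monotone, the total cost tends to $R_G$ as $n\to\infty$. Hence $R_d\le R_G$.

Put $d_l=G(x_{l+1};c_{l+1})-G(x_l;c_{l+1})\ge0$ and $\eta_{kl}=m_k(x_{l+1})-m_k(x_l)\ge0$. Telescoping (A3) gives $\sum_lw_l=R+\sum_ld_l$. Lemma 2 and the equality case of (A2) give, respectively,
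$$d_l\le C(K-1)\sum_k\gamma_k\eta_{kl}^2,\qquad d_l=\Sigma(x_{l+1})-\Sigma(x_l)+w_l.\tag{A5}$$

Fix $N$, and call step $l$ *large* if $\eta_{kl}>1/N$ for some $k\le N$. Since $\sum_l\eta_{kl}=1$, there are at most $N^2$ large steps. By the first relation in (A5), the other steps contribute at most
$$C(K-1)\Big(\frac1N+\sum_{k>N}\gamma_k\Big)$$
to $\sum_ld_l$. By the second relation and $w_l\le\tau$, the large steps contribute at most
$$N^2\tau+\sum_k\gamma_k\sum_{l\text{ large}}\big[\phi(m_k(x_{l+1}))-\phi(m_k(x_l))\big]\le N^2\tau+\Delta.$$
The last inequality holds because, for each $k$, the intervals have disjoint interiors and the total rise of $\phi$ is $\Delta$. Letting $n\to\infty$ and then $N\to\infty$ proves (7). For $C=2$ we have $\Delta=0$, so (7) consists of equalities.

Under the hypothesis of (9), for fixed $N$ and small $\tau$ only the one or two steps containing $s_d$ can be large. By (A5), their contribution tends to the jump of $\Sigma$. This proves (9).

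**The code $(4,3)$.** Here $\phi(u)=\frac14-u+2u^3-\frac54u^4$. Its minimum is at $u=(1+\sqrt{21})/10$, which gives $\Delta<0.0818$.

In (8), take $u=2/3$. For $k=1,\dots,7$ the maxima are at most
$$-0.0709,\ -0.0676,\ -0.0039,\ 0.0660,\ 0.1226,\ 0.1635,\ 0.1919.$$
Their sum with weights $1/(2k(2k-1))$ is below $-0.03637$. The remaining weights total less than $0.03445$, and $\phi\le1/4$. Therefore $R_d-R>0.02775/\ln2>0.04$. This completes Theorem 2. ∎

### A.3. Asymmetric Interference

For $s>0$, let $\mathcal N_q(s)$ be the set of densities that dominate the density of some $t+\xi$, where:

- $\xi$ is independent of $t$ and has variance at most $1/s$;
- $\xi$ is a finite sum of independent centred variables, each either Gaussian or bounded in absolute value by $2/(qs)$.

For $s\le0$, let $\mathcal N_q(s)$ contain all densities. These sets shrink as $s$ grows, so
$$E_q(s)=\sup_{c\in\mathcal N_q(s)}\mathcal E(c)$$
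is non-increasing, and equals one for $s\le0$. Put $J_q=\int_0^\infty E_q(s)\,ds$.

Fix $s>0$ and take $c_q\in\mathcal N_q(s)$ with $q\to\infty$. By Lindeberg's theorem, every limit law of the noises is centred Gaussian with variance at most $1/s$. By Lemma 1, every limit point of $c_q$ dominates $g_s$. Then (P2) gives $\limsup_qE_q(s)\le\mathcal E(g_s)$.

Since $B(g_{s_*})=1/K$, it also follows that, for all large $q$,
$$B(c)<1/(K-1)\quad\text{for every }c\in\mathcal N_q(s_*).\tag{A6}$$
Thus $E_q$ vanishes on $[s_*,\infty)$, and the reverse Fatou lemma gives
$$\limsup_qJ_q\le2R_G\ln2.$$

**Capacity.** Choose
$$\omega=\left\lceil2(qs_*+1)\,e^{qJ_q+1}\right\rceil.$$
Rows of $S$ have weight at most $q\omega$, and $O/L\le(1+1/q)/q$. By Hadamard's inequality, as $q\to\infty$,
$$\frac{\mathcal C}L\le\frac{1+1/q}{2q}\log_2(1+\omega)\le R_G+o(1).\tag{A7}$$
It remains to prove decodability for each fixed $q$ satisfying (A6).

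**A scalar recursion.** Set $s_j^0=-1/q$ and
$$v_k^n=1+\sum_{j=k-\omega+1}^kE_q(s_j^n),\qquad s_j^{n+1}=-\frac1q+\sum_{k=j}^{j+\omega-1}\frac1{qv_k^n},$$
omitting user layers that do not exist. The $s_j^n$ are bounded and increase to limits $s_j$. Put $e_j=\lim_nE_q(s_j^n)$, with $e_j=0$ for missing layers. Then $e_j\le E_q(s)$ for every $s<s_j$.

We claim that $s_j>s_*$ for every layer. Otherwise, renumber the layers so that the first exception is layer 1. Then $e_j=0$ for $j\le0$, so the limiting values of $v_k^n$ are
$$v_k=1+e_1+\dots+e_k\qquad(1\le k\le\omega).$$
Put $v_0=1$ and $y_j=\sum_{k=j}^\omega1/(qv_k)$, with $y_{\omega+1}=0$. Each existing layer $1\le j\le\omega$ has $s_j\ge y_j-1/q$. Hence $e_j\le E_q(y-1/q)$ for $y<y_j$, and
$$\sum_{j=1}^\omega\frac{e_j}{qv_j}=\sum_{j=1}^\omega e_j(y_j-y_{j+1})\le\int_0^\infty E_q(y-1/q)\,dy=J_q+\frac1q.$$
Because $e_j\le1$,
$$\frac{e_j}{v_j}\ge\frac{e_j}{1+v_{j-1}}\ge\ln\frac{1+v_j}{1+v_{j-1}}.$$
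Summing gives $v_\omega<2e^{qJ_q+1}$. Therefore
$$s_1\ge\frac\omega{qv_\omega}-\frac1q>s_*,$$
a contradiction. So there is a finite $n_0$ with $s_j^{n_0}>s_*$ for all $j$. Choose a cover of girth greater than $4n_0$.

**Comparison with joint BP.** Let $(c_i,a_i)$ be the limit of (4), with side observations $A_i$. For a user $i$ and an adjacent receiver $o$, consider the vertices reached from $i$ in at most $2n$ steps without passing through $o$. Let $V^n_{i\to o}$ consist of the received values and side observations at these vertices, excluding $A_i$.

We show by induction that, for $n\le n_0$ and $i$ in layer $j$, the density $c$ of $V^n_{i\to o}$ belongs to $\mathcal N_q(s_j^n)$. This is trivial for $n=0$.

Assume it holds for some $n<n_0$. Since $c_i=D_i(\mathbf a)\succeq c$, we have $a_i\succeq\mathcal A(c)$. The residual
$$t_i-\mathbb E[t_i\,|\,V^n_{i\to o},A_i]$$
is therefore centred, is bounded by 2, and has variance at most $\mathcal E(c)\le E_q(s_j^n)$.

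Now fix $i$ and $o$. At each other receiver adjacent to $i$, subtract the corresponding conditional means of its other users. A receiver in layer $k$ then gives $t_i$ plus noise of variance at most $qv_k^n$. By the girth condition, the residuals involved come from disjoint branches. They and the Gaussian noises of these receivers are therefore independent of each other and of $t_i$.

Let $s'$ be the sum of $1/(qv_k^n)$ over these receivers. Omitting $o$ loses at most $1/q$, so $s'\ge s_j^{n+1}$. Average their outputs with weights $1/(qv_k^ns')$. The resulting noise has variance at most $1/s'$, and each of its non-Gaussian terms is bounded by $2/(qs')$. This average is a function of $V^{n+1}_{i\to o}$, which completes the induction.

At $n=n_0$ we obtain $c_i\in\mathcal N_q(s_*)$. Hence $B(c_i)<1/(K-1)$ for every user, and (P3) proves Theorem 3. ∎

### A.4. Multiple Access Channel

Fix a matrix $S_0$ from A.3, of size $O_0\times L_0$, and let $H_0=H(S_0\mathbf t)$. Each coordinate of $S_0\mathbf t$ is a sum of at most $q\omega$ independent spins. Its entropy is therefore at most $\frac12\log_2[2\pi e(q\omega/4+1/12)]$ [16]. As in (A7), for any $\varepsilon>0$ we can take $q$ so large that
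$$(H_0+2)/L_0\le R_G+\varepsilon.$$

**The gains.** Take $n$ blocks of $L_0$ users, and let $U\in\mathbb Z^{nO_0}$ list their noiseless outputs under $S_0$. As $n\to\infty$, $U$ lies with probability tending to one in a typical set of at most $2^{n(H_0+1)}$ vectors.

Put $Q=2^{n(H_0+2)}$ and draw $\mathbf b$ uniformly from $[0,Q]^{nO_0}$. The observation
$$Y=\mathbf b\cdot U+\nu,\qquad\nu\sim\mathcal N(0,1),$$
defines a Gaussian channel with one receiver and gains at most $\omega Q$.

For distinct integer vectors $U$ and $U'$, the event $|\mathbf b\cdot(U-U')|\le2n$ has probability at most $4n/Q$. Estimate $U$ by the typical vector whose image is nearest to $Y$. The error probability, averaged over $\mathbf b$, is at most
$$\Pr(U\text{ is atypical})+\Pr(|\nu|>n)+4n2^{-n}\to0.$$
For each $n$, fix a vector $\mathbf b$ that achieves this bound.

**Decodability.** Suppose the channel is not decodable for infinitely many $n$. By (P3), for each such $n$ some block contains a user with $B(c_i)\ge1/(K-1)$. Pass to a subsequence on which this user's position in the block is fixed and the block's limiting densities converge to $(\bar c_i,\bar a_i)_{i\le L_0}$.

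From $Y$ we can recover the block's noiseless output and add fresh Gaussian noise. This simulates the channel of A.3 with vanishing error in total variation. With $D_i$ referring to that channel, continuity and (P2) give
$$\bar c_i\succeq D_i(\bar{\mathbf a}),\qquad\bar a_i\succeq\mathcal A(\bar c_i).$$
By induction, these densities dominate all the iterates (4) of that channel. Hence $B(\bar c_i)<1/(K-1)$ for every $i$, a contradiction.

For general large $L$, take $n=\lceil L/L_0\rceil$ and delete the surplus users. This preserves decodability, since the receiver can simulate their inputs and side observations. Rescaling the gains to unit total power gives
$$\sigma_d^2(L)\ge\frac1{L\omega^2Q^2}\ge2^{-2(R_G+\varepsilon)L-O(\log L)}.$$
Since $\varepsilon$ is arbitrary, Theorem 4 follows. ∎
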